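# Large-Update Primal-Dual Algorithms for Semidefinite Optimization Based on a Kernel Function with Linear Growth: Sharper Bounds and Other Symmetrizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Bai and Roos analyzed an interior-point algorithm for semidefinite optimization (SDO) based on the kernel function $\psi(t)=t-1+\frac{t^{1-q}-1}{q-1}$, $q>1$, and the Nesterov–Todd (NT) symmetrization. They obtained the iteration bounds $O(qn\log\frac n\epsilon)$ for large updates and $O(q^2\sqrt n\log\frac n\epsilon)$ for small updates. With a new step size we reduce these to
$$O\Big(\Big[\big(1+\tfrac q{\log n}\big)n^{\frac{q+1}{2q}}+q\tau\Big]\log\tfrac n\epsilon\Big)\quad\text{and}\quad O\big(q\sqrt n\log\tfrac n\epsilon\big),$$
where $\tau$ is the proximity threshold. The new bounds also hold for the two HKM symmetrizations. We then add to the search direction a term that vanishes when the eigenvalues of $XS$ are within a factor 4 of each other. Started at such a point, the large-update method needs only $O(\sqrt n\log\frac n\epsilon)$ iterations, for every fixed $q$, every fixed update parameter and $\tau=O(n)$. This holds for every Monteiro–Zhang symmetrization, including AHO.

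**Keywords:** semidefinite optimization, interior-point methods, kernel functions, large-update methods, Monteiro–Zhang family.

*AMS Subject Classification:* **90C22, 90C51**

## 1 Introduction

Large-update interior-point methods reduce the barrier parameter by a constant fraction $\theta$, and then take inner steps until a proximity measure falls below a threshold $\tau$. Their iteration bounds are usually worse than the $O(\sqrt n\log\frac n\epsilon)$ bound of small-update methods. Peng, Roos and Terlaky [9] narrowed this gap with self-regular kernel functions, which grow at least quadratically. They obtained the exponent $\frac{q+1}{2q}$ for barrier degree $q$, and the bound $O(\sqrt n\log n\log\frac n\epsilon)$ for a suitable $q$. Further kernels for SDO were treated in [5]. For linear optimization (LO), a kernel designed to close the remaining gap was proposed in [12].

We study the kernel function of Bai and Roos [3],
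$$\psi(t)=t-1+\frac{t^{1-q}-1}{q-1},\qquad t>0,\quad q>1. \tag{1}$$
Wang, Bai and Roos [13] used it for SDO. They proved the bound $O(qn\log\frac n\epsilon)$ for $\theta=\Theta(1)$, $\tau=O(n)$, and the bound $O(q^2\sqrt n\log\frac n\epsilon)$ for $\theta=\Theta(1/\sqrt n)$, $\tau=O(1)$. The later LO analysis in [2], which covers all growth rates from linear to quadratic, also gives a bound linear in $n$ for (1).

The kernel-based SDO methods in [5, 9, 13] use the NT symmetrization, and [13] asks whether other schemes can be used. The natural candidates form the Monteiro–Zhang (MZ) family, which contains the NT, HKM, dual HKM and AHO directions. For the whole family, Monteiro [7] analyzed short-step and predictor-corrector methods in a narrow Frobenius-norm neighborhood. The long-step analysis in [8] is confined to a commutative subclass that excludes AHO. The same is true of the extension by Li and Terlaky [6] of the wide-neighborhood method of Ai and Zhang [1]. Its bound has order $\sqrt n$ for NT but order $n$ for HKM.

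We prove two results.

1. We keep the kernel and the algorithm of [13] and change the step size. For the NT, HKM and dual HKM directions, the large-update bound becomes
$$O\Big(\Big[\big(1+\tfrac q{\log n}\big)n^{\frac{q+1}{2q}}+q\tau\Big]\log\tfrac n\epsilon\Big)$$
(Theorem 5.3). For $q=1+\log n$ and $\tau=O(\sqrt n/\log n)$ this is $O(\sqrt n\log\frac n\epsilon)$. It improves on [9] by a factor $\log n$, and on the HKM bound of [6] by a factor $\sqrt n$. The small-update bound improves by a factor $q$ (Theorem 5.5). For step sizes at most 1, a term linear in $\tau$ is unavoidable (Remark 5.4).

2. We add to the right-hand side a correction that acts only when the ratio of the extreme eigenvalues of $XS$ exceeds 4. If this ratio is at most 4 initially, we obtain $O(\sqrt n\log\frac n\epsilon)$ iterations for **every** MZ direction, all fixed $q>1$ and $\theta\in(0,1)$, and $\tau=O(n)$ (Theorem 6.3). To our knowledge, no polynomial bound was previously known for a large-update method with the AHO symmetrization.

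Giving extra weight to badly placed eigenvalues follows an idea of Ai and Zhang [1]. Our bounds do not go below the order $\sqrt n$ of small-update methods. For problems with few constraints, a different barrier achieves that [10].

Sections 2 and 3 present the directions and the algorithm. Section 4 introduces a potential function. The two results are proved in Sections 5 and 6, and Section 7 concludes.

We write $E$ for the identity matrix, $\|\cdot\|$ for the Frobenius norm, $\bullet$ for the trace inner product, and $t_+=\max\{t,0\}$ for real $t$. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\operatorname{cond}=\lambda_1/\lambda_n$. Throughout, $n\ge2$ and $0<\epsilon<1$.

## 2 Preliminaries

### 2.1 Matrix functions

For a symmetric matrix $V$, the matrix $f(V)$ has the eigenvectors of $V$ and the eigenvalues $f(\lambda_i(V))$. We put $\Psi(V)=\operatorname{Tr}\psi(V)$.

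Bhatia and Kittaneh [4] proved the singular value inequality $2\sigma_j(Y^TZ)\le\sigma_j(YY^T+ZZ^T)$. Applied to square roots, it gives the following lemma.

**Lemma 2.1** *If $B_1,B_2\succ0$, then $\lambda_j(B_1B_2)^{1/2}\le\lambda_j\big(\frac12(B_1+B_2)\big)$ for all $j$.* □

The next lemma uses the standard argument behind Klein's inequality.

**Lemma 2.2** *Let $f'$ be $\Lambda$-Lipschitz on an interval containing the spectra of the symmetric matrices $B$ and $V$. Then*
$$\operatorname{Tr}f(B)\le\operatorname{Tr}f(V)+f'(V)\bullet(B-V)+\tfrac\Lambda2\|B-V\|^2 .$$

**Proof:** Let $x_i$ and $u_j$ be orthonormal eigenvectors of $B$ and $V$. Multiply the scalar inequality for the pair $\lambda_i(B),\lambda_j(V)$ by $(x_i^Tu_j)^2$, and sum over $i$ and $j$. □

### 2.2 The central path

We consider the pair of problems
$$\min\{C\bullet X: A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$
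Here $C$ and the $A_i$ are symmetric of order $n$, the $A_i$ are linearly independent, and both problems are strictly feasible. The central path consists of the feasible triples with $XS=\mu E$, $\mu>0$ [14].

For strictly feasible $X,S$, let $D\succ0$ be defined by $D^2SD^2=X$. Put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$
Then $XS=\mu DV^2D^{-1}$, so $\operatorname{cond}(XS)=\operatorname{cond}(V)^2$.

### 2.3 Search directions

For nonsingular $P$, let $H_P(B)$ be the symmetric part of $PBP^{-1}$. Given a matrix function $R$ of $V$, the MZ direction solves
$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad\sum_i\Delta y_iA_i+\Delta S=0,\qquad H_P(\Delta XS+X\Delta S)=\mu H_P(DVRD^{-1}). \tag{2}$$
The classical right-hand side $H_P(\mu E-XS)$ corresponds to $R=V^{-1}-V$. The kernel direction corresponds to $R=-\psi'(V)=V^{-q}-E$.

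The first two equations give $D_X\bullet D_S=0$. With $Q=PD$, the third says that
$$QNQ^{-1}\text{ is skew-symmetric, where }N=D_XV+VD_S-VR. \tag{3}$$
Equivalently, $Q^TQN+N^TQ^TQ=0$. For $P=D^{-1}$, $S^{1/2}$ and $X^{-1/2}$, the matrix $Q^TQ$ is a multiple of $E$, $V$ and $V^{-1}$, respectively. Then (3) becomes
$$\begin{aligned}
&\text{NT:}&&D_X+D_S=R,\\
&\text{HKM:}&&D_X+\tfrac12(VD_SV^{-1}+V^{-1}D_SV)=R,\\
&\text{dual HKM:}&&D_S+\tfrac12(VD_XV^{-1}+V^{-1}D_XV)=R.
\end{aligned}$$
The first equation, with $R=-\psi'(V)$, defines the direction of [13].

In an eigenbasis of $V$, the HKM equation multiplies each entry of $D_S$ by a number that is at least 1. Taking the inner product with $D_S$ therefore gives $\|D_S\|\le\|R\|$. Likewise $\|D_X\|\le\|R\|$ for dual HKM, and both bounds hold for NT. Setting $R=0$ shows that the square system (2) is nonsingular in these three cases. For the AHO choice $P=E$ it can be singular [11].

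A step of size $\alpha$ is strictly feasible if and only if $\tilde X=V+\alpha D_X$ and $\tilde S=V+\alpha D_S$ are positive definite. The new scaled matrix $V_+$ then satisfies $\lambda_j(V_+)^2=\lambda_j(\tilde X\tilde S)$. Since $\operatorname{Tr}N=0$, we have
$$\operatorname{Tr}(\tilde X\tilde S)=\operatorname{Tr}(V^2+\alpha VR). \tag{4}$$

## 3 A primal-dual algorithm for SDO

Figure 1 shows the scheme of [9, 13], with $P$, $R$ and $\alpha$ left open.

> **Input:** $\tau\ge1$, $\epsilon$, $\theta\in(0,1)$, $\mu=1$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$.
>
> **while** $n\mu\ge\epsilon$ **do** (outer iteration)
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **while** $\Psi(V)>\tau$ **do** (inner iteration): solve (2), choose $\alpha$, and add $\alpha(\Delta X,\Delta y,\Delta S)$ to $(X,y,S)$.

Figure 1: Algorithm

There are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ outer iterations. Each update of $\mu$ replaces $V$ by $\beta V$, where
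$$\beta=(1-\theta)^{-1/2}.$$
We count inner iterations, each of which solves one system (2).

## 4 Properties of the kernel function and of a potential function

### 4.1 Properties of $\psi(t)$

Define $\phi(z)=z-(1-e^{-qz})/q$ for $z\ge0$, and $\phi(z)=0$ for $z<0$. This function is convex, nondecreasing and 1-Lipschitz.

**Lemma 4.1** *For $t>0$ the following hold.*

(a) $\psi(t)\ge t-1-\log t$ *and* $t\le2\psi(t)+2$.

(b) $\psi(t)\le\psi'(t)\,t\log t$.

(c) *If $|\psi'(t)|\le\frac12$, then $\psi(t)\le2\psi'(t)^2$.*

(d) *If $t\ge1$, then $t-1\le t\psi'(t)$ and $\psi'(t)^2\le2q\psi(t)$.*

(e) $\phi(-\log t)\le\min\{\psi(t),\ \psi'(t)^2/(2q)\}$.

**Proof:** Part (a) follows from $t^{1-q}\ge1+(1-q)\log t$ and $\log t\le t/2$. Part (b) holds because $\psi(e^z)$ is convex and vanishes at $z=0$.

We have $|1-1/t|\le|1-t^{-q}|=|\psi'(t)|$, which gives the first claim in (d). Under the hypothesis of (c) it gives $t\le2$, whence $\psi(t)\le\psi'(t)(t-1)\le2\psi'(t)^2$. The second claim in (d) follows by integrating $\psi'\psi''\le q\psi'$ over $[1,t]$.

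In (e) we may assume $t<1$. With $z=-\log t$,
$$\phi(z)=\int_t^1\frac{1-s^q}{s}\,ds\le\int_t^1\frac{1-s^q}{s^q}\,ds=\psi(t).$$
Moreover, $\phi(z)\le qz^2/2$ and $qz\le e^{qz}-1=|\psi'(t)|$. □

### 4.2 The potential $\Phi(V)$

We use $\Psi$ in the stopping test, but measure progress by a different function. Write $v_j=\lambda_j(V)$ and $r_j=-\psi'(v_j)$, and define
$$\delta_u^2=\sum_{v_j>1}r_j^2,\qquad\delta_l^2=\sum_{v_j<1}r_j^2,\qquad\delta=\|\psi'(V)\|=\sqrt{\delta_u^2+\delta_l^2}.$$
Our $\delta$ is twice that of [13]. Linear growth gives $|r_j|<1$ when $v_j>1$, so $\delta_u\le\sqrt n$.

Fix $\Gamma\ge1$ and put
$$\omega_j=j^{-1/2}\min\{j,\Gamma^2\}^{\frac1{2q}},\qquad\Omega=\Gamma^{1/q}\sqrt n.$$
Then $\omega_j\le1$, $\sum_j\omega_j\le2\Omega$ and $\sum_j\omega_j^2\le\Gamma^{2/q}(1+\log n)$. Our potential is $\Phi=U+L$, where
$$U(V)=\sum_j\omega_j(v_j-1)_+,\qquad L(V)=\sum_j\phi(-\log v_j).$$
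We also use $\Xi(V)=\sum_j(v_j-2\beta)_+$. The rank-dependent weights in $U$ compensate for the slow growth of $\psi$, through part (b) of the next lemma.

**Lemma 4.2**

(a) *If $\Psi(V)\ge1$, then $\delta>\frac12$.*

(b) *If $\delta_u\le\Gamma$, then $\sum_{v_j>1}\omega_j|r_j|\ge\delta_u\max\{1,\delta_u\}^{1/q}$.*

(c) $\Phi(V)\le2\beta\Gamma^{1/q}\sqrt{1+\log n}\;\delta+\Xi(V)+\delta^2/(2q)$.

**Proof:** Part (a) follows from Lemma 4.1(c).

For (b), assume $k=\delta_u^2>0$ and put $\bar k=\max\{1,k\}\le\Gamma^2$. We claim that
$$\omega_j\ge|r_j|\,\bar k^{\frac1{2q}}k^{-1/2}\qquad\text{whenever }v_j>1.$$
If $j<k$, then $\bar k=k$ and $\omega_j=j^{\frac1{2q}-\frac12}\ge k^{\frac1{2q}-\frac12}$, while $|r_j|\le1$. If $j\ge k$, then $\omega_j\ge\bar k^{\frac1{2q}}j^{-1/2}$, while $jr_j^2\le k$ because $|r_1|\ge\dots\ge|r_j|$. This proves the claim. Multiplying by $|r_j|$ and summing gives (b).

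Lemma 4.1(d), applied to $\min\{v_j,2\beta\}$, gives $(v_j-1)_+\le2\beta|r_j|+(v_j-2\beta)_+$. Now (c) follows from the Cauchy–Schwarz inequality and Lemma 4.1(e). □

Next we estimate the effect of an update of $\mu$.

**Lemma 4.3** *If $\Psi(V)\le\tau$, then*
$$\Phi(V)\le3\tau+4\Omega,\qquad\Phi(\beta V)\le\Phi(V)+(\beta-1)(2\tau+4\Omega),$$
$$\Xi(\beta V)\le2\beta\tau,\qquad\delta_u(\beta V)\le\sqrt{2q\tau}+q\sqrt n\log\beta .$$

**Proof:** Lemma 4.1(a) gives $\sum_j\omega_jv_j\le2\tau+4\Omega$ and $\sum_j(v_j-2)_+\le2\tau$. Lemma 4.1(e) gives $L(\beta V)\le L(V)\le\tau$. The first three inequalities follow. For the last one, $\delta_u(V)^2\le2q\tau$ by Lemma 4.1(d), and $(1-t^{-q})_+$ is $q$-Lipschitz as a function of $\log t$. □

## 5 Iteration bounds for the NT and HKM directions

In this section $R=-\psi'(V)$, and each step uses the NT, HKM or dual HKM direction.

### 5.1 Decrease of the potential and choice of the step size

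Put
$$\nu=\min\{1,v_n\},\qquad\rho_i=\frac{\alpha r_i}{v_i},\qquad w_i=\frac{v_i^2}{1-\rho_i}.$$
The $w_i$ are the eigenvalues of $W=V^2(E-\alpha V^{-1}R)^{-1}$. The following lemma compares the new eigenvalues with them, without any loss depending on $\operatorname{cond}(V)$.

**Lemma 5.1** *If $0\le\alpha\delta\le\nu/2$, the step is strictly feasible, and*
$$\lambda_j(V_+)^2=\lambda_j(W)-\kappa_j,\qquad\kappa_j\ge0,\qquad\sum_j\kappa_j=\sum_i\frac{\alpha^2r_i^2}{1-\rho_i}.$$

**Proof:** Note that $|\rho_i|\le\frac12$. We first show that $\lambda_j(\tilde X\tilde S)\le\lambda_j(W)$.

For NT, the bounds $\|D_X\|,\|D_S\|\le\delta$ give $\tilde X,\tilde S\succ0$. Lemma 2.1 yields $\lambda_j(\tilde X\tilde S)\le\lambda_j(V+\frac\alpha2R)^2$. This is at most $\lambda_j(W)$, because $(1+\rho/2)^2(1-\rho)\le1$ for $|\rho|\le\frac12$.

For HKM, let $\Sigma=\alpha V^{-1/2}D_SV^{-1/2}$ and $Z=\alpha V^{-1}R$. Then $\|\Sigma\|\le\frac12$. The product $\tilde X\tilde S$ is similar to $\hat X\hat S$, where
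$$\hat S=V^{-1/2}\tilde SV^{-1/2}=E+\Sigma\succ0,\qquad\hat X=V^{1/2}\tilde XV^{1/2}=V^2(E+Z)-\tfrac12(V^2\Sigma+\Sigma V^2).$$
Since $W$ commutes with $Z$ and $W(E-Z)=V^2$, expanding the products verifies that
$$\hat X=(E-\tfrac12\Sigma)W(E-\tfrac12\Sigma)-(Z-\tfrac12\Sigma)W(Z-\tfrac12\Sigma).$$
Hence $\hat S^{1/2}\hat X\hat S^{1/2}\preceq KWK$ for the symmetric matrix $K=(E+\Sigma)^{1/2}(E-\frac12\Sigma)$. We have $K^2=E-\frac34\Sigma^2+\frac14\Sigma^3\preceq E$, so
$$\lambda_j(\tilde X\tilde S)\le\lambda_j(KWK)=\lambda_j(W^{1/2}K^2W^{1/2})\le\lambda_j(W).$$
For dual HKM, interchange $D_X$ and $D_S$.

Now put $\kappa_j=\lambda_j(W)-\lambda_j(\tilde X\tilde S)\ge0$. By (4),
$$\sum_j\kappa_j=\sum_iv_i^2\Big(\frac1{1-\rho_i}-1-\rho_i\Big)=\sum_i\frac{\alpha^2r_i^2}{1-\rho_i}\le\frac{\nu^2}2.$$
As $\lambda_n(W)\ge\frac23\nu^2$, all eigenvalues of $\tilde X\tilde S$ are positive. One of the two factors is positive definite, and therefore so is the other. □

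Our default step size is
$$\tilde\alpha=\frac{\nu g}{50\,\delta},\qquad\text{where }g=\min\Big\{1,\frac{\log(1+\delta)}q\Big\}. \tag{5}$$

**Lemma 5.2** *Let $\Psi(V)\ge1$ and $\delta_u\le\Gamma$. The default step is strictly feasible, increases neither $\Xi$ nor $\delta_u$, and satisfies*
$$\Phi(V)-\Phi(V_+)\ge\frac g{2500}\ge\frac1{6250\,q}. \tag{6}$$

**Proof:** Write $c=\frac1{50}$ and $\alpha=\tilde\alpha$. Lemma 5.1 applies, and
$$|\rho_i|\le cg|r_i|/\delta\le c,\qquad\alpha q\le c,\qquad\nu^{-q}\le1+\delta_l .$$

*Eigenvalues below 1.* For $v_i<1$, put $z_i=-\log v_i=\frac1q\log(1+r_i)$. Since $\log(1+x)/x$ decreases and $r_i\le\delta$, we have $\rho_i\le cz_i$. Thus $\hat z_i=-\frac12\log w_i=z_i+\frac12\log(1-\rho_i)$ satisfies
$$z_i/2\le z_i-\rho_i\le\hat z_i\le z_i-\rho_i/2 .$$
In particular, $\nu^2\le w_i<1$. The derivative $\phi'(z)=1-e^{-qz}$ is increasing and concave for $z\ge0$, so
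$$\phi(z_i)-\phi(\hat z_i)\ge\frac{\rho_i}2\phi'\Big(\frac{z_i}2\Big)\ge\frac{\rho_i}4(1-v_i^q)=\frac\alpha4r_i^2v_i^{q-1}\ge\frac{\alpha r_i^2}{4\nu(1+\delta_l)}. \tag{7}$$

*Eigenvalues at least 1.* Here $w_i=w(v_i)$, where $w(t)=t^3/(t+\alpha\psi'(t))$. We have $w(1)=1$, and for $t\ge1$,
$$(\log w)'(t)=\frac3t-\frac{1+\alpha qt^{-q-1}}{t+\alpha\psi'(t)}\ge\frac{2-\alpha q}t>0 .$$
These $w_i$ are therefore at least 1 and keep their order. So $\lambda_j(W)=w_j$ if $v_j\ge1$, and $\lambda_j(W)<1$ otherwise. Using $(1+x)^{-1/2}\le1-x/3$ on $[0,\frac12]$, Lemma 5.1 gives
$$\lambda_j(V_+)\le v_j-\tfrac\alpha3|r_j|\ \text{ if }v_j\ge1,\qquad\lambda_j(V_+)<1\ \text{ if }v_j<1 .$$
Consequently $\Xi$ and $\delta_u$ do not increase. In the first case $v_j-\frac\alpha3|r_j|\ge\sqrt{w_j}\ge1$, so Lemma 4.2(b) yields
$$U(V)-U(V_+)\ge\frac{cg\nu}{3\delta}\,\delta_u\max\{1,\delta_u\}^{1/q}. \tag{8}$$

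*Effect of the $\kappa_j$ on $L$.* Since $\lambda_n(W)\ge\nu^2$, the number $s=\sum_j\kappa_j/\lambda_j(W)$ is at most $c^2g^2/(1-c)$. As $\phi$ is 1-Lipschitz,
$$L(V_+)-L(W^{1/2})\le-\frac12\sum_j\log\Big(1-\frac{\kappa_j}{\lambda_j(W)}\Big)\le\frac s{2(1-s)}\le c^2g^2\le\frac{cg}{50}.$$
Together with (7), this gives
$$L(V)-L(V_+)\ge\frac{cg\,\delta_l^2}{4\delta(1+\delta_l)}-\frac{cg}{50}. \tag{9}$$

If $\delta_u\ge\delta_l$, then $\nu\ge\frac12\max\{1,\delta_u\}^{-1/q}$, and the right side of (8) is at least $cg/(6\sqrt2)$. Otherwise $\delta_l>\delta/\sqrt2>\frac13$ by Lemma 4.2(a), and the first term on the right of (9) is at least $cg/(16\sqrt2)$. Both amounts exceed $cg/25$. Adding (8) and (9) therefore gives a decrease of at least $cg/50=g/2500$. Finally, $\delta>\frac12$ implies $g\ge0.4/q$. □

We call a step *admissible* if it is strictly feasible, satisfies (6), and does not increase $\Xi$. The default step is admissible. A line search may replace it by any other admissible step.

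### 5.2 Complexity of large-update methods

Here we take $\Gamma=\sqrt n$. Then $\delta_u\le\Gamma$ always holds, and $\Omega=n^{\frac{q+1}{2q}}$.

**Theorem 5.3** *Let $q>1$, $\tau\ge1$ and $0<\theta<1$. With $R=-\psi'(V)$, admissible steps, and the NT, HKM or dual HKM direction, the algorithm stops after*
$$O\left(\frac{\big(1+\frac q{\log n}\big)n^{\frac{q+1}{2q}}+q\tau}{\theta\sqrt{1-\theta}}\,\log\frac n\epsilon\right)$$
*inner iterations. The implied constant is absolute. In particular, for fixed $\theta$, $q=1+\log n$ and $\tau=O(\sqrt n/\log n)$, the bound is $O(\sqrt n\log\frac n\epsilon)$.*

**Proof:** Consider one outer iteration. By Lemma 4.3, its inner loop starts with $\Phi\le\beta(3\tau+4\Omega)$, and $\Xi\le2\beta\tau$ holds throughout. The potential is nonnegative and decreases at each step.

A step with $\delta\ge n^{1/4}$ has $1/g\le1+4q/\log n$. By (6), the number of such steps is at most
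$$2500\,\beta\Big(1+\frac{4q}{\log n}\Big)(3\tau+4\Omega).$$
At the first step with $\delta<n^{1/4}$, if there is one, we bound $\Phi$ by Lemma 4.2(c). By (6), the number of steps from then on is at most
$$6250\,q\,\Phi\le6250\Big(2\beta q\,n^{\frac1{2q}+\frac14}\sqrt{1+\log n}+2\beta q\tau+\tfrac12\sqrt n\Big).$$
Since $n^{1/4}\sqrt{1+\log n}=O(\sqrt n/\log n)$, both counts are $O\big(\beta[(1+q/\log n)\Omega+q\tau]\big)$. Multiplying by the number of outer iterations gives the bound. For the last claim, note that $n^{1/(2q)}\le\sqrt e$ when $q=1+\log n$. □

**Remark 5.4** For step sizes $\alpha\le1$, the range used in [13], a term linear in $\tau$ is necessary. Take $C=0$, the constraints $X_{ii}=1$, and the starting point $X=E$, $S=\operatorname{diag}((\tau+1)^2,1,\dots,1)$. Then $\Psi(V)\le\tau$, all iterates are diagonal, and $D_X=0$, $D_S=R$.

Let $v$ be the first diagonal entry of $V$. While $v\ge1$, a step changes $v^2$ to $v^2-\alpha v\psi'(v)\ge(v-1)^2$. The first inner loop starts with $v=\beta(\tau+1)$. By Lemma 4.1(a), it cannot end before $v\le\tau+1+\log(2\tau+2)$. It thus takes at least $(\beta-1)(\tau+1)-\log(2\tau+2)$ steps. For fixed $\theta$ and $\tau=\Theta(n)$, this has order $n$.

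### 5.3 Complexity of small-update methods

**Theorem 5.5** *Let $q>1$, $\theta=\Theta(1/\sqrt n)$ with $\theta\le\frac12$, and $1\le\tau=O(1)$. With the directions of Theorem 5.3 and the default step (5), the algorithm stops after $O(q\sqrt n\log\frac n\epsilon)$ inner iterations.*

**Proof:** Take $\Gamma=\sqrt{2q\tau}+q\sqrt n\log\beta$. By Lemmas 4.3 and 5.2, $\delta_u\le\Gamma$ at every inner iteration. Since $\Gamma=O(q)$, we have $\Omega=O(\sqrt n)$. By Lemma 4.3, $\Phi$ is initially $O(\sqrt n)$, and each of the $O(\sqrt n\log\frac n\epsilon)$ updates of $\mu$ raises it by $O(1)$. Each inner iteration lowers it by at least $1/(6250q)$. □

## 6 Iteration bound for the whole Monteiro–Zhang family

We now fix $q>1$, $\theta\in(0,1)$ and $\bar\tau\ge1$, and allow any $\tau$ with $1\le\tau\le\bar\tau n$. All constants in this section depend only on $q$, $\theta$ and $\bar\tau$.

### 6.1 The corrected direction

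The first lemma compares the symmetric and skew parts in (3), a device used by Monteiro [7].

**Lemma 6.1** *Let $\operatorname{cond}(V)\le\frac73$. For every nonsingular $P$, system (2) has a unique solution, and $T=D_X+D_S$ satisfies*
$$\|R\|\le\tfrac53\|T\|,\qquad R\bullet T\ge\tfrac15\|R\|\,\|T\|.$$

**Proof:** Consider any solution, and put $Y=\frac12(D_X-D_S)$. Orthogonality gives $\|Y\|=\frac12\|T\|$. The symmetric and skew parts of $N$ are
$$N_s=\tfrac12\big((T-R)V+V(T-R)\big),\qquad N_a=YV-VY .$$
By (3), $\|N_s\|^2-\|N_a\|^2=\operatorname{Tr}(N^2)\le0$. Computing in an eigenbasis of $V$, we obtain
$$v_n\|T-R\|\le\|N_s\|\le\|N_a\|\le(v_1-v_n)\|Y\|\le\tfrac23v_n\|T\|.$$
For $R=0$ this forces $T=Y=0$, so the square system (2) is nonsingular. In general it gives $\|R\|\le\frac53\|T\|$ and $R\bullet T\ge\frac13\|T\|^2$, which imply the lemma. □

To keep $\operatorname{cond}(V)$ in this range, we use a measure that is unaffected by updates of $\mu$. Let
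$$\chi_s(t)=(\log t-s-\log2)_+-(s-\log t)_+,\qquad d(V)=\min_{s\in\mathbf R}\|\chi_s(V)\|.$$
Thus $\chi_s(t)$ is the signed distance of $\log t$ from $[s,s+\log2]$. Directly from the definition,
$$d(\beta V)=d(V),\qquad\operatorname{cond}(V)\le2e^{2d(V)},\qquad d(V)=0\iff\operatorname{cond}(V)\le2. \tag{10}$$

The function $s\mapsto\|\chi_s(V)\|^2$ is convex, coercive and piecewise quadratic, with derivative $-2\sum_i\chi_s(v_i)$. Let $s$ be a minimizer and write $\chi=\chi_s$. Then $\sum_i\chi(v_i)=0$, so
$$\sum_i\chi(v_i)\log v_i=\sum_i\chi(v_i)(\log v_i-s)\ge0, \tag{11}$$
because each term of the second sum is nonnegative.

Let $\mathcal V(c)$ be the set of matrices $V\succ0$, of any order $n$, with $\operatorname{cond}(V)\le\frac73$ and $\Psi(V)\le cn$. Such a matrix has an eigenvalue $t$ with $\psi(t)\le c$. Hence all these spectra lie in one compact subset of $(0,\infty)$, which depends only on $q$ and $c$. We may therefore choose, in this order:

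- $c_0>0$ such that $\Psi(\beta V)\le c_0n$ for all $V\in\mathcal V(\bar\tau)$;
- $M\ge2$ such that every $V\in\mathcal V\big((\sqrt{c_0}+1)^2\big)$ has its spectrum in $[2/M,M/2]$;
- $a\ge1$ such that $|\psi'(t)|$ and $|t\log t|$ are at most $a\sqrt{\psi(t)}$ on $J=[1/M,M]$, which is possible because $\psi''(1)>0$;
- $\eta=1/(15aM)$.

The corrected right-hand side and its potential are
$$R=-\psi'(V)-\frac{2\sqrt{\Psi(V)}}{\eta^2}\,V^{-1}\chi(V),\qquad F(V)=\sqrt{\Psi(V)}+\frac{d(V)^2}{2\eta^2}. \tag{12}$$
By (10), $R=-\psi'(V)$ whenever $\operatorname{cond}(XS)\le4$.

### 6.2 Decrease of the potential and the iteration bound

**Lemma 6.2** *There is a constant $h>0$ with the following property. Suppose that $\Psi(V)\ge1$, $d(V)\le\eta$ and $F(V)\le\sqrt{c_0n}+1$. Then, for every nonsingular $P$, the direction given by (2) and (12) is well defined and nonzero. The step $\alpha=2h/\|D_X+D_S\|$ is strictly feasible, and*
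$$d(V_+)\le\eta,\qquad F(V_+)\le F(V)-\frac h{20a}. \tag{13}$$

**Proof:** Write $\Psi=\Psi(V)$ and $d=d(V)$. As $\eta\le\frac1{30}$, (10) gives $\operatorname{cond}(V)\le\frac73$. Also $\Psi\le F(V)^2\le(\sqrt{c_0}+1)^2n$. So Lemma 6.1 applies, and the spectrum of $V$ lies in $[2/M,M/2]$.

*First-order terms.* Put
$$G_0=\frac{\psi'(V)}{2\sqrt\Psi},\qquad G_1=\frac{V^{-1}\chi(V)}{\eta^2},\qquad G=G_0+G_1=-\frac R{2\sqrt\Psi}.$$
Then
$$\|G_0\|\le\frac a2,\qquad\frac d{M\eta^2}\le\|G_1\|\le\frac{Md}{\eta^2}.$$
By (11) and Lemma 4.1(b), $G\bullet(V\log V)\ge\frac12\sqrt\Psi$. Since $\|V\log V\|\le a\sqrt\Psi$, it follows that $\|G\|\ge1/(2a)$. Lemma 6.1 now shows that $T\ne0$, and that $Z=T/\|T\|$ satisfies
$$G\bullet Z\le-\tfrac15\|G\|\le-\frac1{10a}. \tag{14}$$

*Second-order terms.* Let $h\le1/(2M)$. Then $\|\alpha D_X\|,\|\alpha D_S\|\le2h\le1/M$. So $\tilde X$ and $\tilde S$ have their spectra in $J$, and the step is strictly feasible. The spectra of $V_+$ and of $\hat V=\frac12(\tilde X+\tilde S)=V+hZ$ also lie in $J$. By Lemma 2.1, $\lambda_j(V_+)\le\lambda_j(\hat V)$. Moreover,
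$$\sum_j\big(\lambda_j(\hat V)^2-\lambda_j(V_+)^2\big)=\|\hat V\|^2-\tilde X\bullet\tilde S=\tfrac14\|\tilde X-\tilde S\|^2=h^2 .$$
Therefore $\sum_j|\lambda_j(\hat V)-\lambda_j(V_+)|\le Mh^2/2$.

Let $f$ be either $\psi$ or $\chi^2/(2\eta^2)$, with $s$ held fixed. Since $|\chi(v_1)|\le\eta$ and $\chi$ is 1-Lipschitz in $\log t$, the derivative $f'$ is bounded and Lipschitz on $J$, with constants depending only on $q$, $M$ and $\eta$. Apply Lemma 2.2 to $\hat V$ and $V$, and use the preceding estimate to pass from $\hat V$ to $V_+$. This gives a constant $c_1>0$, independent of $h$, such that
$$\operatorname{Tr}f(V_+)\le\operatorname{Tr}f(V)+h\,f'(V)\bullet Z+c_1h^2 .$$
Using the concavity of the square root, $\Psi\ge1$, and $d(V_+)\le\|\chi(V_+)\|$, we deduce
$$\sqrt{\Psi(V_+)}\le\sqrt\Psi+h\,G_0\bullet Z+c_1h^2, \tag{15}$$
$$\frac{d(V_+)^2}{2\eta^2}\le\frac{d^2}{2\eta^2}+h\,G_1\bullet Z+c_1h^2. \tag{16}$$

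*Choice of $h$.* Take $h=\min\{\eta/(2M),\,1/(40ac_1)\}$. Adding (15) and (16) and using (14) gives the second inequality in (13).

If $d<\eta/2$, the right side of (16) is at most $\frac18+\frac14+\frac1{40}<\frac12$, so $d(V_+)\le\eta$. If $d\ge\eta/2$, then $\|G_1\|\ge1/(2M\eta)=15a/2$. By (14),
$$G_1\bullet Z\le-\tfrac15\|G\|+\|G_0\|\le-\tfrac15\|G_1\|+\tfrac65\|G_0\|\le-\frac a2 .$$
Since $c_1h\le a/2$, (16) gives $d(V_+)\le d\le\eta$. □

**Theorem 6.3** *Fix $q>1$, $\theta\in(0,1)$ and $\bar\tau\ge1$. Let $1\le\tau\le\bar\tau n$, and let the strictly feasible starting point satisfy $\Psi(V)\le\tau$ and $\operatorname{cond}(XS)\le4$. Run the algorithm with $R$ from (12), an arbitrary nonsingular $P$ at each iteration, and any strictly feasible steps satisfying (13), such as those of Lemma 6.2. Then every system (2) has a unique solution, and the algorithm stops after*
$$O\Big(\sqrt n\log\frac n\epsilon\Big)$$
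*inner iterations with $X\bullet S=O(\epsilon)$. The implied constants depend only on $q$, $\theta$ and $\bar\tau$.*

**Proof:** We show by induction that $\Psi(V)\le\tau$ and $d(V)\le\eta$ before each update of $\mu$. Initially this holds by (10).

Whenever it holds, $V\in\mathcal V(\bar\tau)$. After the update we thus have $d\le\eta$ and $F\le\sqrt{c_0n}+\frac12$. By (13), these two bounds persist throughout the inner loop, where also $\Psi>\tau\ge1$. So Lemma 6.2 applies at every inner iteration. Since $F\ge0$, the loop ends after at most $20a(\sqrt{c_0n}+1)/h$ steps, with $\Psi\le\tau$ and $d\le\eta$. This completes the induction.

Multiplying by the number of outer iterations gives the bound. At termination $V\in\mathcal V(\bar\tau)$, so $X\bullet S=\mu\|V\|^2=O(n\mu)=O(\epsilon)$. □

The starting conditions hold at any point with $XS=E$, in particular at the usual initial point of the self-dual embedding [14].

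## 7 Conclusions and remarks

Linear growth of the kernel does not force a large-update bound that is linear in $n$. For fixed $q$ and $\tau=O(\sqrt n)$, a new step size gives the exponent $\frac{q+1}{2q}$, and the same analysis covers both HKM directions. With the correction (12) and a start satisfying $\operatorname{cond}(XS)\le4$, the order $\sqrt n$ is reached for all fixed $q$ and $\theta$, for $\tau=O(n)$, and for every MZ symmetrization. This answers the question in [13] about other symmetrization schemes.

We have not proved a bound for the uncorrected AHO direction, nor shown that the exponent in Theorem 5.3 is best possible. The constants have not been optimized, and the step-size rules have not been tested numerically.

## References

[1] Ai, W. and Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM Journal on Optimization*, 16, 2005, 400–417.

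[2] Bai, Y.Q., Lesaja, G., Roos, C., Wang, G.Q. and El Ghami, M.: A class of large-update and small-update primal-dual interior-point algorithms for linear optimization. *Journal of Optimization Theory and Applications*, 138, 2008, 341–359.

[3] Bai, Y.Q. and Roos, C.: A primal-dual interior-point method based on a new kernel function with linear growth rate. *Proceedings of Industrial Optimization Symposium and Optimization Day*, Australia, 2002.

[4] Bhatia, R. and Kittaneh, F.: On the singular values of a product of operators. *SIAM Journal on Matrix Analysis and Applications*, 11, 1990, 272–277.

[5] El Ghami, M., Bai, Y.Q. and Roos, C.: Kernel-function based algorithms for semidefinite optimization. *RAIRO Operations Research*, 43, 2009, 189–199.

[6] Li, Y. and Terlaky, T.: A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{\operatorname{Tr}(X^0S^0)}\epsilon)$ iteration complexity. *SIAM Journal on Optimization*, 20, 2010, 2853–2875.

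[7] Monteiro, R.D.C.: Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. *SIAM Journal on Optimization*, 8, 1998, 797–812.

[8] Monteiro, R.D.C. and Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Mathematical Programming*, 81, 1998, 281–299.

[9] Peng, J., Roos, C. and Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93, 2002, 129–171.

[10] Song, Z. and Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[11] Todd, M.J., Toh, K.C. and Tütüncü, R.H.: On the Nesterov–Todd direction in semidefinite programming. *SIAM Journal on Optimization*, 8, 1998, 769–796.

[12] Touil, I. and Fathi-Hafshejani, S.: A novel kernel function bridging iteration bounds in interior-point algorithms for linear programming. *Kybernetika*, 61, 2025, 18–31.

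[13] Wang, G.Q., Bai, Y.Q. and Roos, C.: Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function. Manuscript, Shanghai University and Delft University of Technology, 2004.

[14] Wolkowicz, H., Saigal, R. and Vandenberghe, L. (Eds.): *Handbook of Semidefinite Programming*. Kluwer Academic Publishers, 2000.
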